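\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\NB}{NB}

\title{Learning decision lists with missing attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training examples are often incomplete. In the simplest model, each attribute of
each example is retained independently with probability $\rho$, and the learner
must predict well on complete examples. Decision lists have been known since 1995
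to be learnable in this model under the uniform distribution. We remove the
distributional assumption: for every fixed $\rho$ and $w$, decision lists of
width $w$ are learnable in polynomial time under every distribution. When
$\rho^w<1/2$, the sample size grows with the accuracy as
$\eps^{-2(\rho^{-w}-1)}$, and this exponent is optimal. If attributes are flipped
instead of erased, no polynomial sample size suffices. The main tool is a
randomized count of the edges of a hypergraph which undergoes exact binomial
thinning when nodes are deleted, however the edges overlap. It also extends lossy
population recovery, with its optimal exponent, from independent erasures to
erasures with shared causes, such as those of a graph observed with missing nodes.
\end{abstract}

\section{Introduction}

Survey participants skip questions, sensors fail, and medical records omit tests.
A basic task of learning theory is to determine which concept classes remain
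learnable from such data. Discarding the incomplete examples is not an option: if
each of $n$ attributes is retained with probability $\rho$, an example is complete
with probability only $\rho^n$.

Decision lists \citep{rivest} are a natural test case. A decision list of width
$w$ is a sequence of rules ``if $T$ holds, predict $b$'', where $T$ is a
conjunction of at most $w$ literals and the first rule that applies is used. For
constant $w$ they are learnable from complete examples in polynomial time under
every distribution. They include CNF and DNF formulas of width $w$, as well as
decision trees of rank $w$ \citep{blum}.

\citet{dg} showed that decision lists can be learned with missing attributes when
the examples are uniformly distributed. This leaves the following question.
\begin{quote}
\emph{Can decision lists of constant width be learned in polynomial time from
examples with missing attributes, under every distribution and for every constant
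$\rho>0$?}
\end{quote}
To evaluate a rule, one has to know how often none of the earlier rules applies.
This event can depend on all the attributes, and an incomplete example may almost
never certify it. For $w=1$ the event is a conjunction, and its probability can be
estimated by lossy population recovery \citep{ms}. For $w\ge2$ the rules share
attributes, so one erasure hides many rules at once, just as a missing node of a
graph hides all its edges. To our knowledge, no polynomial bound was known in this
case, even for the sample size. We answer the question affirmatively, by showing
that this kind of dependence can be removed at no cost.

\subsection{Related work}

\paragraph{Learning from incomplete examples.}
\citet{sv} learn DNF formulas of bounded width from examples with flipped
attributes. \citet{dg} treat flipped and missing attributes by simulating
statistical queries \citep{kearns} that each depend on few attributes. Queries of
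this kind cannot learn decision lists under all distributions: a learner who
inspects a fixed number of attributes per example needs about half of them,
already at width one \citep{birkendorf}. The recent paper \citet{erasures} studies
halfspaces in the erasure model and finds a sample complexity that is
superpolynomial in the inverse margin.

\paragraph{Population recovery.}
Here the goal is to estimate the probability of every binary string within $\eps$,
from samples whose coordinates are visible \emph{independently} with probability
$\mu$. The problem is due to \citet{drwy}. Polynomial algorithms were given by
\citet{drwy} and \citet{bimp} for large enough $\mu$, and by \citet{ms} for every
$\mu>0$. \citet{psw} proved that the sample complexity is
$\eps^{-2\max\{1,(1-\mu)/\mu\}}$ up to logarithmic factors; see also \citet{dos}.
The last two papers also give superpolynomial lower bounds for flipped
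coordinates. For distributions supported on $k$ strings, \citet{wy} use only
marginals of order $O(\log k)$. Their method therefore tolerates dependent
erasures, at a cost of $k^{O(\log k)}$. We know of no earlier polynomial bound for
populations of graphs observed with missing nodes.

\subsection{Contributions}
For $\mu\in(0,1)$, let
\[
\kappa(\mu)=\max\Big\{1,\frac{1-\mu}{\mu}\Big\}.
\]
\begin{itemize}
\item Section~\ref{sec:count} assigns to every hypergraph a random integer that
vanishes exactly when there is no edge. It can be sampled efficiently
(Algorithm~\ref{alg:count}), and deleting nodes acts on it by binomial thinning
(Theorem~\ref{thm:thin}). This is the main new ingredient.
\item Section~\ref{sec:est} estimates the probability that all constraints of a
system hold from $O(\eps^{-2\kappa(\mu)})$ samples, where $\mu$ is the least
probability that a single constraint is visible (Theorem~\ref{thm:est}). This
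gives population recovery with missing nodes (Theorem~\ref{thm:pop}).
\item Section~\ref{sec:learn} learns decision lists of width $w$ in polynomial
time from $n^{O(1)}\eps^{-2\kappa(\rho^w)}$ incomplete examples
(Theorem~\ref{thm:dl}). The same exponent suffices, without the time bound, for
agnostic learning of CNF and DNF formulas of width $w$.
\item Section~\ref{sec:lower} shows that these exponents are optimal when
$\rho^w<1/2$ (Theorem~\ref{thm:lower}). It also shows that the question above has
a negative answer for flipped attributes (Proposition~\ref{prop:flip}).
\end{itemize}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\Bin(j,\mu)$ for the binomial law. For a random
integer $N$, $\Bin(N,\mu)$ is the corresponding mixture. For $a\ge0$ and
$s\in(0,1]$, $\NB(a,s)$ is the negative binomial law with generating function
$z\mapsto\big(s/(1-z(1-s))\big)^a$. It is the point mass at $0$ when $a=0$. The
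Laguerre polynomials are $L_j(t)=\sum_{l=0}^j\binom jl(-t)^l/l!$. The letters $c$
and $C$, and the constants in $O(\cdot)$, depend only on $\mu$, or on $\rho$ and
$w$. Running times are expected numbers of operations on real numbers, including
exponentials, logarithms and uniform random draws.

\section{Problem setup}\label{sec:setup}

\subsection{Decision lists}
A \emph{term} is a conjunction of at most $w$ literals on $x\in\{0,1\}^n$. The
empty term is always true. There are at most
\[
M=(2n+1)^w
\]
terms. A \emph{$w$-decision list} is a sequence $(T_1,b_1),\dots,(T_r,b_r)$ of
terms and labels $b_i\in\{-1,+1\}$, with $T_r$ empty. Its value at $x$ is $b_i$
for the least $i$ such that $T_i(x)$ is true. A \emph{$w$-CNF} is a conjunction of
negated terms, and a \emph{$w$-DNF} is a disjunction of terms. As classifiers,
they predict $+1$ when true and $-1$ when false.

\subsection{Missing attributes}
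Examples $(x,\ell)\in\{0,1\}^n\times\{-1,+1\}$ are drawn independently from an
unknown distribution. The learner sees the label $\ell$. Each attribute $x_i$ is
shown with a known probability $\rho\in(0,1)$, independently of everything else,
and is otherwise replaced by ``?''. The error of a classifier $h$ is
$\Prob(h(x)\ne\ell)$, measured on a complete example.

In \emph{PAC learning}, $\ell$ is the value at $x$ of an unknown member of the
class, and the error must be at most $\eps$. In \emph{agnostic learning} the
labels are arbitrary, and the error must be within $\eps$ of the best in the
class. In both cases the law of $x$ is arbitrary.

\subsection{Constraints with missing nodes}\label{sec:model}
Our estimator works in a more general model. An object $x$ is drawn from an
unknown distribution $P$. There are $m$ known \emph{constraints}, each of which
$x$ either satisfies or violates. There is also a finite set $V$ of \emph{nodes},
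and constraint $j$ is attached to a known set $e_j\subseteq V$. A random set
$R\subseteq V$ contains each node $v$ with a known probability $\rho_v\in(0,1)$,
independently of the other nodes and of $x$.

Constraint $j$ is \emph{visible} if $e_j\subseteq R$. A sample is the list of
constraints that are both visible and violated, for a fresh pair $(x,R)$. The
model has \emph{visibility $\mu\in(0,1)$} if
\[
\prod_{v\in e_j}\rho_v\ge\mu\qquad\text{for all }j\in[m].
\]
No assumption is made on the sizes of the sets $e_j$ or on their overlaps. We have
three instances in mind.
\begin{itemize}
\item \emph{Missing attributes.} The nodes are the attributes. Constraints that
depend on the label and at most $w$ attributes have visibility $\rho^w$.
\item \emph{Relational data.} The object is a graph, a ranking or a partition on a
labelled set $V$, and we see its restriction to $R$, with $\rho_v=\rho$.
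Constraints on pairs have visibility $\rho^2$.
\item \emph{Shared causes of erasure.} Each node is a device that fails
independently, and a failure erases an arbitrary known group of coordinates. This
is the shock model of \citet{mo}.
\end{itemize}

\section{Counting edges when nodes are missing}\label{sec:count}

Suppose first that the sets $e_j$ are disjoint and that each constraint is visible
with probability exactly $\mu$. If $x$ violates $N$ constraints, then we see
$\Bin(N,\mu)$ violations. The known polynomial algorithms for lossy population
recovery rest on this fact. It fails when the sets overlap. In a large star, for
example, we see either no edge or very many, depending on the center. We will
replace the number of edges by a random integer for which the binomial law always
holds.

Give each node a weight $\alpha_v>0$ and write $\alpha(e)=\sum_{v\in e}\alpha_v$.
By a \emph{hypergraph} $H$ we mean a finite ordered list of nonempty sets
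$e\subseteq V$, called edges, each with $\alpha(e)\le1$. Repeated edges are
allowed. For $s\in[0,1]$, let $R_s$ contain each node $v$ independently with
probability $s^{\alpha_v}$. Let $H[R]$ be the list of edges contained in $R$, and
put
\[
F_H(s)=\Prob\big(H[R_s]\text{ has no edge}\big).
\]
For a graph, one takes $\alpha_v=1/2$. Then $R_s$ retains each node with
probability $\sqrt s$ and each edge with probability $s$.

For an edge $e$ and a node $v\in e$, let $H_{v,e}$ be the list obtained from $H$
as follows. First delete $e$ and every later edge that contains $v$. Then replace
each remaining edge $e'$ by $e'\setminus e$.

Algorithm~\ref{alg:count} lets the nodes arrive at random times. An edge is
\emph{completed} when its last node arrives.

\begin{algorithm}[!ht]
\caption{Randomized edge count}\label{alg:count}
\textbf{Input:} A hypergraph $H$ and the weights $\alpha_v$.
\begin{algorithmic}[1]
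\State Draw independent arrival times $U_v\in(0,1)$ with
$\Prob(U_v\le s)=s^{\alpha_v}$. Set $N\gets0$.
\While{$H$ has an edge}
\State Let $S=\min_{e\in H}\max_{u\in e}U_u$, and let $v$ be the node with $U_v=S$.
\State Let $e$ be the first edge in the list that is completed at time $S$.
\State Draw $B\sim\NB(1-\alpha(e),S)$.
\State Set $N\gets N+1+B$ and $H\gets H_{v,e}$.
\EndWhile
\end{algorithmic}
\textbf{Output:} The integer $N$, denoted $N(H)$ for the input $H$.
\end{algorithm}

Every edge kept in line 6 has a node that arrives after time $S$, so no edge
becomes empty. Each iteration deletes an edge. The running time is therefore
polynomial in the size of $H$, plus $O(N)$ for drawing the variables $B$ by
inversion.

\begin{theorem}\label{thm:thin}
For every hypergraph $H$, the following statements hold.
\begin{enumerate}
\item[(i)] $N(H)=0$ if $H$ has no edge, and $N(H)\ge1$ otherwise.
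\item[(ii)] $\E z^{N(H)}=F_H(1-z)$ for all $z\in(0,1)$.
\item[(iii)] For every $\mu\in(0,1)$, the integer $N(H[R_\mu])$ has law
$\Bin(N(H),\mu)$.
\item[(iv)] If $H$ has $m$ edges, all of weight $1$, then $\E N(H)\le m$.
\end{enumerate}
\end{theorem}

All proofs are in the supplementary material.

\begin{remark}
Part (ii) says that $F_H(s)=\E(1-s)^{N(H)}$, and $(1-s)^j$ is the function $F$ of
$j$ disjoint edges of weight $1$. Thus every hypergraph behaves like a mixture of
matchings. In particular, if a monotone $w$-DNF is false with probability $f(p)$
on a $p$-biased input, then $s\mapsto f(s^{1/w})$ is completely monotone on
$(0,1)$. For one edge of weight less than $1$, the law of $N(H)$ is that of
\citet{sibuya}.
\end{remark}

\section{Estimation with missing nodes}\label{sec:est}

\subsection{The probability that all constraints hold}
Consider the model of Section~\ref{sec:model}, and let $p$ be the probability that
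$x\sim P$ satisfies every constraint. By Theorem~\ref{thm:thin}, it suffices to
estimate the mass at zero of a random integer from binomially thinned copies. This
one-dimensional problem was solved by \citet{ms}, and with the optimal exponent by
\citet{psw}. Since our integer is unbounded, we replace their linear program by an
explicit formula. With $\lambda=2\ln(4/\eps)$, set
\begin{equation}\label{eq:g}
g(i)=
\begin{cases}
(1-1/\mu)^i&\text{if }\mu\ge1/2,\\[2pt]
\displaystyle\int_0^\lambda e^{-t}L_i(t/\mu)\,dt&\text{if }\mu<1/2.
\end{cases}
\end{equation}

\begin{algorithm}[!ht]
\caption{Estimating the probability of no violation}\label{alg:est}
\textbf{Input:} The sets $e_j$, the rates $\rho_v$, the parameters $\mu$ and
$\eps$, and $T$ samples.
\begin{algorithmic}[1]
\State For each $j$ with $\mu_j:=\prod_{v\in e_j}\rho_v>\mu$, add to $e_j$ a new
private node of rate $\mu/\mu_j$.
\State Give every node, old or new, the weight $\alpha_v=\ln\rho_v/\ln\mu$.
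\For{$t=1,\dots,T$}
\State Retain each new node independently at its rate.
\State Let $G_t$ list the sets $e_j$ of the constraints in sample $t$, omitting
those whose new node was lost.
\State Compute $K_t=N(G_t)$ by Algorithm~\ref{alg:count}.
\EndFor
\end{algorithmic}
\textbf{Output:} $\hat p=T^{-1}\sum_tg(K_t)$.
\end{algorithm}

\begin{theorem}\label{thm:est}
Suppose that the model has visibility $\mu$, and let $\eps,\delta\in(0,1)$. There
is a constant $C$, depending only on $\mu$, such that if
\[
T\ge C\,\eps^{-2\kappa(\mu)}\ln(2/\delta),
\]
then $|\hat p-p|\le\eps$ with probability at least $1-\delta$. The running time is
$T$ times a polynomial in $m$ and $|V|$.
\end{theorem}

\begin{remark}
The sample size does not depend on $m$ or $|V|$. For example, the fraction of
triangle-free graphs in a population can be estimated from
$O(\eps^{-2\kappa(\rho^3)})$ induced subgraphs, however large the graphs are.
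\end{remark}

\begin{remark}
The theorem cannot be obtained by hiding more data until the erasures become
independent. In a graph on $n$ nodes, all pairs are hidden with probability at
least $(1-\rho)^n$. If further hiding made the pairs visible independently with
probability $q$, then $(1-q)^{\binom n2}\ge(1-\rho)^n$, which forces $q=O(1/n)$.
\end{remark}

\subsection{Population recovery}
Now let $x\in\{0,1\}^m$, and let coordinate $j$ be shown exactly when
$e_j\subseteq R$. The event that $x$ has a given prefix is a system of constraints
on single coordinates. We can therefore combine Algorithm~\ref{alg:est} with the
branch-and-prune search of \citet{drwy}.

\begin{theorem}\label{thm:pop}
If each coordinate is visible with probability at least $\mu$, then
\[
O\Big(\eps^{-2\kappa(\mu)}\ln\frac{2m}{\eps\delta}\Big)
\]
samples suffice to find $\hat P$ such that $\max_x|\hat P(x)-P(x)|\le\eps$ with
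probability at least $1-\delta$. The running time is polynomial in $m$, $|V|$ and
the number of samples.
\end{theorem}

Thus an arbitrary population of graphs, rankings or partitions can be recovered
from its restrictions to random sets of nodes. The exponent is $2\kappa(\rho^2)$,
exactly as if the pairs were erased independently.

\begin{remark}
Some assumption on the dependence is necessary. Let $m=3$ and erase one uniformly
random coordinate. Each coordinate is visible with probability $2/3$, yet the
uniform distributions on the strings of even and of odd parity cannot be
distinguished.
\end{remark}

\section{Learning with missing attributes}\label{sec:learn}

\subsection{Decision lists}
We use the greedy method of \citet{rivest}, in the statistical form given by
\citet{kearns}. For a set $\mathcal U$ of terms, a term $T$ and a label $b$, let
\[
q_{\mathcal U}(T,b)=\Prob\big(\text{no term of $\mathcal U$ holds at $x$},\
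T\text{ holds at }x,\ \ell\ne b\big).
\]
This is the probability that a system of constraints of visibility $\rho^w$ is
satisfied, so Algorithm~\ref{alg:est} applies.

\begin{algorithm}[!ht]
\caption{Learning a decision list from incomplete examples}\label{alg:dl}
\textbf{Input:} The parameters $n,w,\rho,\eps,\delta$ and a source of incomplete
examples.
\begin{algorithmic}[1]
\State Start with an empty list $h$ and $\mathcal U=\emptyset$.
\Repeat
\State Draw a fresh batch of examples.
\State For all $T\notin\mathcal U$ and all $b$, estimate $q_{\mathcal U}(T,b)$ from
this batch by Algorithm~\ref{alg:est}, with accuracy $\eps/(2M)$ and failure
probability $\delta/(2M^2)$.
\State Append to $h$ a rule $(T,b)$ with the least estimate, and add $T$ to
$\mathcal U$.
\Until{$\mathcal U$ contains the empty term.}
\end{algorithmic}
\textbf{Output:} The decision list $h$.
\end{algorithm}

\begin{theorem}\label{thm:dl}
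Fix $\rho\in(0,1)$ and $w\ge1$, and let $\kappa=\kappa(\rho^w)$. For every
distribution on $\{0,1\}^n$ and every target $w$-decision list,
Algorithm~\ref{alg:dl} returns a $w$-decision list of error at most $\eps$ with
probability at least $1-\delta$. It uses
\[
O\Big(M^{2\kappa+1}\,\eps^{-2\kappa}\ln\frac M\delta\Big)
\]
incomplete examples, where $M=(2n+1)^w$. Its running time is polynomial in $n$,
$1/\eps$ and $\ln(1/\delta)$.
\end{theorem}

\begin{remark}
Learning remains polynomial if attribute $i$ has its own unknown retention rate
$\rho_i\ge\rho$. Use the pattern of question marks to find $\hat\rho_i\ge\rho$
with $|\hat\rho_i-\rho_i|\le\eta$. In later examples, keep each shown value of
attribute $i$ with probability $\rho/\hat\rho_i$. The resulting rates are within
$\eta$ of $\rho$. Hence $T$ such examples are within total variation distance
$nT\eta$ of the model above, and $\eta=\delta/(nT)$ suffices.
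\end{remark}

\subsection{Agnostic learning}
The estimator does not require the labels to follow a rule, so it also supports
risk minimization.

\begin{proposition}\label{prop:agn}
The classes of $w$-CNF and $w$-DNF formulas can be learned agnostically, with
probability at least $1-\delta$, from
$O\big(\eps^{-2\kappa(\rho^w)}(M+\ln(1/\delta))\big)$ incomplete examples.
\end{proposition}

This is a bound on the sample size only, since the learner searches the whole
class.

\section{Lower bounds}\label{sec:lower}

\subsection{The exponent is optimal}
The next theorem transfers the lower bound of \citet{psw} for independent erasures
to our problems. Their statement uses a dimension polynomial in $1/\eps$. We need
a polylogarithmic dimension, so that the factors $M$ above do not affect the
exponent, and we need labels that follow a decision list. We therefore give a
direct proof.

\begin{theorem}\label{thm:lower}
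Fix $\rho$ and $w$ with $\rho^w<1/2$, and let $\kappa=\rho^{-w}-1$. For every
small enough $\eps$, each of the following tasks requires at least
\[
c\,\big(\eps\ln(1/\eps)\big)^{-2\kappa}
\]
samples to succeed with probability $2/3$, for some $n=O(\ln^3(1/\eps))$:
\begin{enumerate}
\item[(a)] PAC learning $w$-decision lists on $n$ attributes with error $\eps$;
\item[(b)] estimating within $\eps$ the probability that a given $w$-CNF on $n$
attributes is true;
\item[(c)] agnostically learning $w$-CNF formulas on $n$ attributes with excess
error $\eps$;
\item[(d)] for $w=2$, recovering within $\eps$ a population of graphs on $n$ nodes
when each node is retained with probability $\rho$.
\end{enumerate}
In (a) and (c) the learner may output any classifier.
\end{theorem}

When $\rho^w\ge1/2$, our upper bounds scale as $\eps^{-2}$. For (b), (c) and (d),
this is already necessary with complete data, since these tasks include deciding
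the bias of a coin.

\subsection{Flipped attributes}
\citet{dg} also consider attributes that are flipped, with no indication of where.
Under general distributions the two models differ sharply. The following statement
is a short consequence of a lower bound of \citet{dos}.

\begin{proposition}\label{prop:flip}
Suppose that each attribute is flipped independently with a known probability
$\eta\in(0,1/2)$. There are $\eps_0,c>0$, depending only on $\eta$, such that for
all large $n$, PAC learning $1$-decision lists with error $\eps_0$ and success
probability $2/3$ requires $\exp(cn^{1/3})$ examples.
\end{proposition}

\section{Future work}
The exponent of $1/\eps$ in Theorem~\ref{thm:dl} is optimal when $\rho^w<1/2$, but
we have not optimized the exponent of $n$. When $\rho^w\ge1/2$, the best dependence
on $\eps$ for decision lists remains to be found. Theorem~\ref{thm:pop} places no
restriction on the support, and a population of few graphs may be easier to
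recover. Finally, our erasures are generated by independent causes. It would be
interesting to know whether positive association alone allows polynomial recovery.

\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

Appendices~\ref{app:thin} and~\ref{app:est} prove Theorems~\ref{thm:thin}
and~\ref{thm:est}. Appendix~\ref{app:cons} derives the other upper bounds.
Appendices~\ref{app:lower} and~\ref{app:flip} contain the lower bounds. The facts
about Laguerre polynomials that we use are listed in Appendix~\ref{app:aux}.

\section{Proof of Theorem~\ref{thm:thin}}\label{app:thin}

Part (i) is immediate from the algorithm. Let $S(H)$ be the first time at which an
edge of $H$ is completed, with $S(H)=\infty$ if $H$ has no edge. The set
$\{v:U_v\le s\}$ has the law of $R_s$, so $\Prob(S(H)>s)=F_H(s)$. We ignore the
null event that two arrival times coincide.

\medskip\noindent\textbf{Step 1.} We compute the law of the first iteration.
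Suppose that $H$ has an edge. The first iteration selects the pair $(v,e)$ at time
$r$ if and only if the following two conditions hold.
\begin{enumerate}
\item[(1)] $U_v=r$, and $U_u<r$ for all $u\in e\setminus\{v\}$.
\item[(2)] Every edge that avoids $v$, and every edge that contains $v$ and
precedes $e$, has a node arriving after time $r$.
\end{enumerate}
Later edges containing $v$ impose no condition, because they cannot be completed
before time $r$.

Given (1), condition (2) says that every set in the list $H_{v,e}$ has a node
arriving after time $r$. This is impossible if one of these sets is empty. Call
$(v,e)$ \emph{admissible} if none is empty. In that case $H_{v,e}$ is a hypergraph
on $V\setminus e$ with fewer edges than $H$, and (2) reads $S(H_{v,e})>r$.

Write $a(e)=1-\alpha(e)$. As a function of $r$, condition (1) has density
\begin{equation}\label{eq:dens}
\alpha_vr^{\alpha_v-1}\cdot r^{\alpha(e)-\alpha_v}=\alpha_v\,r^{-a(e)}.
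\end{equation}
It involves only the arrival times in $e$. These are independent of the arrival
times in $V\setminus e$, which are the only ones used by $S(H_{v,e})$ and by all
later iterations. Summing over the admissible pairs gives the density of $S(H)$:
\begin{equation}\label{eq:der}
-F_H'(r)=\sum_{(v,e)\text{ admissible}}\alpha_v\,r^{-a(e)}\,F_{H_{v,e}}(r),
\qquad 0<r<1.
\end{equation}
This is the formula of \citet{russo}, with each pivotal event split according to
the first completed edge.

\medskip\noindent\textbf{Step 2.} Fix $z\in(0,1)$ and put $\sigma(r)=1-z(1-r)$. We
prove, by induction on the number of edges, that
\begin{equation}\label{eq:ind}
\E\big[z^{N(H)}\,\one\{S(H)>s\}\big]=F_H(\sigma(s))
\qquad\text{for all }s\in[0,1].
\end{equation}
If $H$ has no edge, both sides equal $1$.

Otherwise, suppose that the first iteration selects $(v,e)$ at time $r$. Then
$N(H)=1+B+N(H_{v,e})$, where $B$ is drawn with fresh randomness and
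$\E z^B=(r/\sigma(r))^{a(e)}$. By Step 1 and \eqref{eq:dens}, the left side of
\eqref{eq:ind} equals
\[
\sum_{(v,e)\text{ admissible}}\int_s^1\alpha_v\,r^{-a(e)}\cdot
z\Big(\frac r{\sigma(r)}\Big)^{a(e)}\cdot
\E\big[z^{N(H_{v,e})}\one\{S(H_{v,e})>r\}\big]\,dr.
\]
By induction, the last expectation is $F_{H_{v,e}}(\sigma(r))$. The powers of $r$
cancel. Applying \eqref{eq:der} at the point $\sigma(r)$, and using
$\sigma'(r)=z$, we obtain
\[
\int_s^1z\sum_{(v,e)\text{ admissible}}\alpha_v\,\sigma(r)^{-a(e)}
F_{H_{v,e}}(\sigma(r))\,dr
=-\int_s^1F_H'(\sigma(r))\,\sigma'(r)\,dr
=F_H(\sigma(s))-F_H(1).
\]
Since $H$ has an edge, $F_H(1)=0$. This proves \eqref{eq:ind}, and the case $s=0$
is part (ii).

\medskip\noindent\textbf{Conclusion.} The intersection of independent copies of
$R_\mu$ and $R_s$ has the law of $R_{\mu s}$. Hence
$\E F_{H[R_\mu]}(s)=F_H(\mu s)$. Applying (ii) first to $H[R_\mu]$ and then to $H$
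gives
\[
\E z^{N(H[R_\mu])}=F_H\big(\mu(1-z)\big)=\E(1-\mu+\mu z)^{N(H)}.
\]
The right side is the generating function of $\Bin(N(H),\mu)$, which proves (iii).

Under the assumption of (iv), a union bound gives $1-F_H(s)\le ms$. By (ii), this
reads
\[
\E\sum_{i=0}^{N(H)-1}(1-s)^i\le m.
\]
Letting $s\downarrow0$ proves (iv), by monotone convergence. \qed

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

\textbf{Step 1.} We identify the law of $K_t$. After line 1 of
Algorithm~\ref{alg:est}, every set $e_j$ satisfies $\prod_{v\in e_j}\rho_v=\mu$.
It is therefore nonempty and has weight $1$. Since $\rho_v=\mu^{\alpha_v}$, the
set of retained nodes, old and new, has the law of $R_\mu$.

Let $H_x$ list, in order of $j$, the sets $e_j$ of all constraints violated by
$x$. Then $G_t$ has the law of $H_x[R_\mu]$ with $x\sim P$. Put $N=N(H_x)$.
Theorem~\ref{thm:thin}, applied for each $x$, shows that the independent variables
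$K_t$ have law $\Bin(N,\mu)$, that $\Prob(N=0)=p$, and that $\E K_t\le m$.

\medskip\noindent\textbf{Step 2.} Write $\kappa=\kappa(\mu)$. We claim that for all
integers $i,j\ge0$,
\begin{equation}\label{eq:bias}
\big|\E g(\Bin(j,\mu))-\one\{j=0\}\big|\le\eps/2
\qquad\text{and}\qquad|g(i)|\le C\eps^{1-\kappa}.
\end{equation}
If $\mu\ge1/2$, then $|g|\le1$, and the binomial theorem gives
$\E g(\Bin(j,\mu))=\one\{j=0\}$.

Suppose that $\mu<1/2$. By Lemma~\ref{lem:lagthin},
$\E g(\Bin(j,\mu))=\int_0^\lambda e^{-t}L_j(t)\,dt$. By Lemma~\ref{lem:lag}, the
integral over $(0,\infty)$ equals $\one\{j=0\}$, and the omitted part has absolute
value at most
\[
\int_\lambda^\infty e^{-t/2}\,dt=2e^{-\lambda/2}=\eps/2.
\]
Since $1/(2\mu)-1=(\kappa-1)/2>0$, the same lemma gives
\[
|g(i)|\le\int_0^\lambda e^{(\kappa-1)t/2}\,dt
\le\frac2{\kappa-1}\Big(\frac4\eps\Big)^{\kappa-1}.
\]

\medskip\noindent\textbf{Conclusion.} By Step 1 and \eqref{eq:bias}, we have
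$|\E\hat p-p|\le\eps/2$. Hoeffding's inequality gives
\[
\Prob\big(|\hat p-\E\hat p|>\eps/2\big)
\le2\exp\Big(-\frac{T\eps^{2\kappa}}{8C^2}\Big),
\]
which proves the bound on $T$.

It remains to evaluate $g$ when $\mu<1/2$. We have $g(0)=1-e^{-\lambda}$.
Integration by parts, with $L_i'-L_{i-1}'=-L_{i-1}$ and $L_i(0)=1$, gives
\[
g(i)=-\kappa\,g(i-1)-e^{-\lambda}\big(L_i(\lambda/\mu)-L_{i-1}(\lambda/\mu)\big).
\]
Together with the three-term recurrence for $L_i$, this computes $g(K_t)$ in
$O(1+K_t)$ operations. Since $\E K_t\le m$, each sample is processed in polynomial
expected time. \qed

\section{Proofs of Theorems~\ref{thm:pop} and~\ref{thm:dl} and of
Proposition~\ref{prop:agn}}\label{app:cons}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Start with the empty prefix. At each of $m$ stages, extend every current prefix by
$0$ and by $1$. Estimate the probability of each extension by
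Algorithm~\ref{alg:est} with accuracy $\eps/4$, and keep those whose estimate is at
least $\eps/2$. Stop with failure if more than $4/\eps$ are kept. The same samples
are used throughout. At the end, let $\hat P$ equal the estimate on the strings
kept, and $0$ elsewhere.

Let $\mathcal A$ be the set of one-bit extensions of proper prefixes whose
probability is at least $\eps/4$. This set does not depend on the samples, and
$|\mathcal A|\le8m/\eps$. By Theorem~\ref{thm:est} and a union bound, the estimates
for all members of $\mathcal A$ are accurate with probability at least $1-\delta$.

On this event, induction on the stage shows that only members of $\mathcal A$ are
examined and that every kept prefix has probability at least $\eps/4$. So the
search does not fail. A kept string is estimated within $\eps/4$. Any other string
has a discarded prefix, and therefore has probability less than $3\eps/4$.
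\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dl}]
There are at most $M$ rounds, each with at most $2M$ estimates. With probability at
least $1-\delta$, all of them are accurate within $\tau=\eps/(2M)$. Assume that
this is the case.

Consider any round. Let $(T_i,b_i)$ be the first rule of the target whose term is
not in $\mathcal U$. It exists because the empty term is not in $\mathcal U$. If no
term of $\mathcal U$ holds at $x$, then none of $T_1,\dots,T_{i-1}$ holds. If
moreover $T_i$ holds, the label is $b_i$. Hence $q_{\mathcal U}(T_i,b_i)=0$, the
least estimate is at most $\tau$, and the selected rule has
$q_{\mathcal U}(T,b)\le2\tau$.

The error of $h$ is the sum of these quantities over the rounds, so it is at most
$2M\tau=\eps$. By Theorem~\ref{thm:est}, each round uses
$O(\tau^{-2\kappa}\ln(M/\delta))$ examples and polynomial time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:agn}]
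There are at most $2^M$ formulas $\varphi$ of the class $w$-CNF. The error of
$\varphi$ is
\[
\Prob(\ell=+1)+\Prob(\varphi\text{ is true},\,\ell=-1)
-\Prob(\varphi\text{ is true},\,\ell=+1).
\]
The first term does not depend on $\varphi$. By Theorem~\ref{thm:est} and a union
bound, the stated number of examples suffices to estimate the other two within
$\eps/4$, for all $\varphi$ at once. A formula that minimizes the estimated
difference has excess error at most $\eps$. For $w$-DNF formulas, negate the
labels.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\mu=\rho^w<1/2$ and $\kappa=1/\mu-1$. For a pair
$(y,z)\in\{0,1\}^d\times\{-1,+1\}$, a \emph{lossy view} shows $z$, and shows each
coordinate of $y$ independently with probability $\mu$. We first construct two
distributions whose lossy views are close. The use of Laguerre polynomials for
lower bounds under binomial thinning follows \citet{jpw}.

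\begin{lemma}\label{lem:pair}
For every small enough $\eps$, there are $d=O(\ln^3(1/\eps))$ and a law $Q_+$ of
$(y,z)$ with the following properties. Let $Q_-$ be the law of $(y,-z)$ under
$Q_+$, and let $q=Q_+(y=0)$.
\begin{enumerate}
\item[(i)] We have $q\ge5\eps$. Under $Q_+$, the event $y=0$ implies $z=+1$, and
$0\le\E z\le q$.
\item[(ii)] A test that identifies $\sigma\in\{-1,+1\}$ from lossy views of
$Q_\sigma$, with probability at least $2/3$ in both cases, needs at least
$c(\eps\ln(1/\eps))^{-2\kappa}$ views.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1.} We define $Q_+$. Let $\xi>0$ solve $e^{-\xi/2}/\xi=5\eps$. For
small $\eps$, we have $2\le\xi\le2\ln(1/\eps)$ and $\mu+1/\xi\le1/2$. Put
$\beta=1-1/\xi$ and $d=\lceil\kappa\xi^3\rceil$. Define
\[
\pi_0=(1-\beta)e^{-\xi/2},\quad b_0=1,\qquad
\pi_j=(1-\beta)\beta^j,\quad b_j=e^{-\xi/2}L_j(\xi)\quad(j\ge1),
\]
and $Z=\sum_j\pi_j\le1$. Lemma~\ref{lem:lag} gives $|b_j|\le1$. Under $Q_+$, draw
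$J$ with $\Prob(J=j)=\pi_j/Z$, and draw $z$ with mean $b_J$. Then throw $J$ balls
independently and uniformly into $[d]$, and let $y$ indicate the occupied
positions.

We have $y=0$ exactly when $J=0$. In that case $z=+1$, and $q=\pi_0/Z\ge5\eps$. For
every $j\ge0$, we have $\pi_jb_j=(1-\beta)\beta^je^{-\xi/2}L_j(\xi)$. The
generating function in Lemma~\ref{lem:lag} therefore gives
\begin{equation}\label{eq:signed}
\sum_{j\ge0}\pi_jb_j\,u^j
=\frac{1-\beta}{1-\beta u}\exp\Big(\frac\xi2-\frac\xi{1-\beta u}\Big),
\qquad|u|\le1.
\end{equation}
Taking $u=1$ shows that $\E z=q\,\xi e^{-\xi(\xi-1)}\in[0,q]$. This proves (i).

\medskip\noindent\textbf{Step 2.} We bound the conditional mean of $z$ given the
visible data. Condition on the set $A\subseteq[d]$ of visible coordinates, and let
$\theta=|A|/d$. The number $K$ of balls in $A$ has law $\Bin(J,\theta)$. Given
$(A,K,z)$, these balls are independent and uniform in $A$ under both $Q_+$ and
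$Q_-$. Thus a lossy view can be simulated from $(A,K,z)$, and it suffices to
consider tests that observe these triples.

Suppose that $\theta\le\mu+1/\xi$. Put $\omega=1-\beta(1-\theta)$ and
$\gamma=\beta\theta/\omega$. If $u=1-\theta+\theta t$, then
\[
1-\beta u=\omega(1-\gamma t)\qquad\text{and}\qquad1-\beta=\omega(1-\gamma).
\]
With this substitution, the right side of \eqref{eq:signed} becomes
\[
e^{\xi/2-\xi/\omega}\,\frac{1-\gamma}{1-\gamma t}
\exp\Big(-\frac\xi\omega\cdot\frac{\gamma t}{1-\gamma t}\Big).
\]
Comparing the coefficients of $t^i$ yields, under $Q_+$,
\[
Z\,\E\big[z\one\{K=i\}\mid A\big]
=(1-\gamma)\gamma^i\,e^{\xi/2-\xi/\omega}L_i(\xi/\omega).
\]
The same substitution in $\sum_j(1-\beta)\beta^ju^j$ shows that
$Z\,\Prob(K=i\mid A)=(1-\gamma)\gamma^i$ for $i\ge1$. For $i=0$, the terms with
$j\ge1$ alone give
\[
Z\,\Prob(K=0\mid A)\ge(1-\gamma)\beta(1-\theta)\ge(1-\gamma)/4.
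\]

Let $b=\E_{Q_+}[z\mid A,K]$. Since $|L_i(\xi/\omega)|\le e^{\xi/(2\omega)}$, we
obtain
\[
|b|\le4\exp\Big(-\frac\xi2\Big(\frac1\omega-1\Big)\Big).
\]
Now $\omega\le1/\xi+\theta\le\mu+2/\xi$, so $1/\omega\ge1/\mu-2/(\mu^2\xi)$. Hence
$|b|\le4e^{1/\mu^2}e^{-\kappa\xi/2}$.

By Hoeffding's inequality, the excluded event $\theta>\mu+1/\xi$ has probability at
most $e^{-2d/\xi^2}\le e^{-2\kappa\xi}$. Altogether, $\E b^2\le Ce^{-\kappa\xi}$.

\medskip\noindent\textbf{Conclusion.} The pair $(A,K)$ has the same law under $Q_+$
and $Q_-$, and the conditional means of $z$ are $b$ and $-b$. The Hellinger
affinity between the two laws of $(A,K,z)$ is thus $\E\sqrt{1-b^2}\ge1-\E b^2$. For
$T$ independent triples, the squared total variation distance is at most
\[
1-(1-\E b^2)^{2T}\le2CTe^{-\kappa\xi}.
\]
A successful test needs total variation distance at least $1/3$. Therefore
$T\ge ce^{\kappa\xi}=c(5\eps\xi)^{-2\kappa}$. Since $\xi\le2\ln(1/\eps)$, this
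proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We turn an algorithm for each task into a test for $\sigma$, and apply
Lemma~\ref{lem:pair}.

Encode $y\in\{0,1\}^d$ by $d$ independent blocks of $w$ bits, where block $i$ is
uniform among the blocks of parity $y_i$. Call this encoding $X(y)$. A block is
fully retained with probability $\mu$, and any proper subset of its bits is uniform
whatever $y_i$ is. Hence an incomplete copy of $X(y)$ can be simulated from a lossy
view. If $y_i$ is shown, generate the whole block. Otherwise, draw the retained
positions conditioned on not being all of them, and fill them with uniform bits.
Note also that ``block $i$ is odd'' is a disjunction of terms of width $w$.

\medskip\noindent\textbf{(a)} The attributes consist of two groups $X^{+1}$ and
$X^{-1}$ of $d$ blocks each, and one more attribute $a$, whose values we write as
$\pm1$. Draw $(y,z)\sim Q_\sigma$ and an independent uniform label $\ell$. Set
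\[
X^{\ell}=X(y),\qquad X^{-\ell}=X(0),\qquad a=z\ell.
\]
The following $w$-decision list always gives the correct label: if a block of
$X^{+1}$ is odd, predict $+1$; if a block of $X^{-1}$ is odd, predict $-1$;
otherwise predict $\sigma a$. Indeed, the last case occurs exactly when $y=0$, and
then $z=\sigma$. Incomplete examples can be simulated from lossy views.

Conditionally on $y=0$, the law of the attributes is known and does not depend on
$\sigma$. A classifier of error at most $\eps\le q/5$ agrees with $\sigma a$ with
probability at least $4/5$ under this law. This determines $\sigma$.

\medskip\noindent\textbf{(b)} Use the attributes $(X(y),z)$ and the $w$-CNF ``all
blocks are even and $z=+1$''. Its probability is $q\ge5\eps$ under $Q_+$ and $0$
under $Q_-$.

\medskip\noindent\textbf{(c)} Use the attributes $X(y)$ and the label $z$. For a
classifier $h$, let $r(h)=\E_{Q_+}[z\,h(X(y))]$. The error of $h$ under $Q_\sigma$
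is $(1-\sigma r(h))/2$.

The $w$-CNF ``all blocks are even'' has $r=2q-\E_{Q_+}z\ge q$. The constant false
formula has $r=-\E_{Q_+}z\le0$. A classifier with excess error at most $\eps$
therefore satisfies $r(h)\ge q-2\eps\ge3\eps$ if $\sigma=+1$, and $r(h)\le2\eps$ if
$\sigma=-1$.

\medskip\noindent\textbf{(d)} Take $d+1$ disjoint pairs of nodes. Join pair
$i\le d$ if $y_i=1$, join the last pair if $z=+1$, and add no other edge. The pairs
are visible independently with probability $\rho^2$, so the induced subgraph can be
simulated from a lossy view as above. The graph whose only edge is the last pair
has probability $q\ge5\eps$ under $Q_+$ and $0$ under $Q_-$.
\end{proof}

\section{Proof of Proposition~\ref{prop:flip}}\label{app:flip}

We use \citet[Theorem 5.3 and Section 3]{dos} in the following form. Fix the flip
probability and a small enough constant $\eps_1>0$. For all large $d$, there are
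distributions $P$ and $P'$ on $\{0,1\}^d$ with $P(0)-P'(0)>2\eps_1$ whose flipped
versions are within total variation distance $\exp(-cd^{1/3})$.

Let $P_{+1}$ and $P_{-1}$ be the positive and negative parts of $P-P'$, divided by
their common mass, which lies in $(2\eps_1,1]$. Then $P_{+1}(0)>2\eps_1$ and
$P_{-1}(0)=0$. Their flipped versions are within distance
$\Delta=\exp(-cd^{1/3})/(2\eps_1)$.

Under $Q_\sigma$, let $z$ be uniform and let $y\sim P_{\sigma z}$. The event $y=0$
has probability greater than $\eps_1$ and implies $z=\sigma$. The laws of
$(\text{flipped }y,\,z)$ under $Q_+$ and $Q_-$ are within distance $\Delta$.

Apply the construction in part (a) above with $w=1$, so that $X(y)=y$. It uses
$2d+1$ attributes, and we add a constant attribute if $n$ is even. A flipped
example can be simulated from $(\text{flipped }y,\,z)$. A classifier of error at
most $\eps_0=\eps_1/5$ determines $\sigma$, as before. Hence a learner that uses
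$T$ examples must satisfy $T\Delta\ge1/3$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:lag}
For $t\ge0$, $|u|<1$ and $j\ge0$,
\[
\sum_{i\ge0}L_i(t)u^i=\frac1{1-u}\exp\Big(-\frac{tu}{1-u}\Big),\qquad
\int_0^\infty e^{-r}L_j(r)\,dr=\one\{j=0\},\qquad|L_j(t)|\le e^{t/2}.
\]
For $j\ge1$, we also have $L_j'-L_{j-1}'=-L_{j-1}$ and
\[
(j+1)L_{j+1}(t)=(2j+1-t)L_j(t)-jL_{j-1}(t).
\]
\end{lemma}
\begin{proof}
See \citet[Section 5.1 and inequality (7.21.3)]{szego}.
\end{proof}

\begin{lemma}\label{lem:lagthin}
If $K\sim\Bin(j,\mu)$, then $\E L_K(t/\mu)=L_j(t)$.
\end{lemma}
\begin{proof}
Insert the identity $\E\binom Kl=\binom jl\mu^l$ into the definition of $L_K$.
\end{proof}

\end{document}
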